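\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\nn}{\mathfrak n}
\newcommand{\ee}{\mathfrak e}
\newcommand{\Bi}{\mathrm{Bi}}
\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\begin{document}
\title{The median test is dominated by an efficient smoothed test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the one-sided two-sample median test is inadmissible for all large, comparable sample sizes. There is a smoothed test of exactly the same size which is at least as powerful against every shift of every continuous distribution, and which is asymptotically efficient at every positive density with finite Fisher information. Rank tests can also dominate the median test, even against all stochastically ordered alternatives. Their largest possible gain in local power has order $N^{-1/4}$, and $N^{-1/2}$ at the double exponential, up to logarithmic factors.
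\end{abstract}

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent random samples from continuous distribution functions $F$ and $G$, where $N=m+n$ and $m/N\to\lambda\in(0,1)$. We test $H_0:F=G$ against the shifts $G(x)=F(x-\theta)$, $\theta>0$, or against the ordered alternatives $G\le F$. The median test has Pitman efficiency $2/\pi$ at the normal (Mood \cite{mood}), but it is asymptotically optimal at the double exponential (H\'ajek et al.\ \cite{hss}). Freidlin \& Gastwirth \cite{fg} found it weak even there, and asked whether it should be retired. Moriyama \& Maesono \cite{mm} replied that it beats the Wilcoxon test under very heavy tails, and proposed to raise its power by kernel smoothing. In such comparisons the winner depends on $F$. We ask whether one test can replace the median test with no loss for any $F$ and $\theta$, and how much it can gain.

Two lines of earlier work are close. Smoothing improves the empirical distribution function and sample quantiles at second order when $F$ is smooth (Reiss \cite{reiss}, Falk \cite{falk}). Adaptive tests are asymptotically efficient over large classes of densities (Stein \cite{stein}, H\'ajek \cite{hajek}, Ducharme \& Ledwina \cite{dl}). These results, like the power expansions of Bickel \& van Zwet \cite{bvz}, are limit statements under regularity conditions. They do not order two power functions at any sample size.

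We obtain such an ordering for all $N$ beyond a bound which depends on neither $F$ nor $\theta$. Section 1 shows that the most natural smoothings cannot give it. Section 2 constructs a dominating rank test and determines how much such tests can gain. Section 3 contains the main result, Theorem \ref{main}, in which the dominating test is fully efficient. We know of no earlier proof that the one-sided median test is inadmissible.

\section{The median test}

\subsection{The test and the alternatives}

Let $M$ be the number of $X$'s among the $r=\lfloor N/2\rfloor$ smallest observations. The median test is $\varphi_0=1\{M\ge a\}$, and we assume that its size $\alpha_N$ tends to $\alpha\in(0,1)$. Let $J_i$ be the number of $Y$'s below $X_{(i)}$, and put $J=J_a$ and $d=r-a+1$. Then
$$\varphi_0=1\{J<d\},\qquad a/m=\tfrac12+O(N^{-1/2}),\qquad d/n=\tfrac12+O(N^{-1/2}).$$
Tests may be randomized. A test \emph{dominates} $\varphi_0$ on a class of alternatives if it has level $\alpha_N$ for every continuous $F$ and its power is at least that of $\varphi_0$ throughout the class. A \emph{rank test} is a function of the word in the letters $X,Y$ obtained by ordering the combined sample.

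For rank tests we may apply $F$ to all observations. Then the $X$'s are uniform, and an ordered alternative becomes a distribution function on $[0,1]$, possibly with atoms, of the form
$$G(u)=u-D(u),\qquad D\ge0 .$$
Here $\|D\|_1=P(X_1<Y_1)-\frac12$, and monotonicity of $G$ gives $\|D\|_\infty^2\le2\|D\|_1$. We measure gains in power relative to
$$R=P(J=d).$$
This is positive unless $P(X_1<Y_1)=1$, in which case $\varphi_0$ has power one.

Put $K=\lceil\log N\rceil$, $c_N=\sqrt{mn/N}$, $z=\Phi^{-1}(1-\alpha)$ and $[x]_0^1=\min\{1,\max\{0,x\}\}$. The constants $c,C>0$ vary from line to line. They do not depend on $F,G$, except in statements about a fixed population. The symbol $\nn$ denotes a quantity which is $O(N^{-A})$ for every $A$, uniformly in $F,G$. Finally, $\mathcal F$ is the class of positive, absolutely continuous densities with $I(f)=\int f'^2/f<\infty$.

\subsection{Local power}

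For a rank test $\varphi$, let $\mu_k$ be the average of $\varphi(AXYB)-\varphi(AYXB)$ over the words $AB$ with $m-1$ letters $X$ and $n-1$ letters $Y$, where $A$ has length $k-1$. The following is a uniform version of the usual formula for the slope of a rank test.

\begin{lemma}\label{slope}
Put $k_\varphi(u)=\sum_{k=1}^{N-1}\mu_k\Bi(k-1;N-2,u)$, where $\Bi$ denotes the binomial probability. For every ordered alternative,
$$\Bigl|E\varphi-E_0\varphi-mn\int_0^1Dk_\varphi\Bigr|\le CN^4\|D\|_1^{3/2}.$$
Moreover, a rank test which dominates $\varphi_0$ on the shifts does so on all ordered alternatives.
\end{lemma}

Call a rank test \emph{monotone} if replacing an adjacent $YX$ by $XY$ never lowers it. Smoothing the median scores with a nonnegative kernel gives a monotone test.

\begin{theorem}\label{nogo}
Let a rank test $\varphi$ dominate $\varphi_0$ on the shifts. If $\varphi$ is monotone, or if it depends only on the first $r$ letters, then $\varphi=\varphi_0$.
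\end{theorem}

Thus a better rank test must give up both monotonicity and stopping at the combined median. All proofs are in Section 5.

\begin{remark}\rm
The statistic of \cite{mm} uses a kernel $k^*$ on $(0,\infty)$, with integral $K^*$. A gain in local power is stated there under the conditions $\int tk^*=0$ and $\int tk^*K^*>0$. These conditions are incompatible. Given the first, integration by parts yields $\int tk^*K^*=-\frac12\int_0^\infty(1-K^*)^2<0$.
\end{remark}

\section{Smoothed median test}

\subsection{Construction}

Given $X_{(a)}=t$ and $J$, the observations on the two sides of $t$ form two independent two-sample problems. Put $\Lambda_t(s)=\min\{s/t,(1-s)/(1-t)\}$. On the side containing $s$, the conditional distribution functions of $X$ and $Y$ differ at $s$ by
\begin{equation}\label{e}
e_t(s)=\frac{D(s)-\Lambda_t(s)D(t)}{G(t)}\quad(s<t),\qquad
e_t(s)=\frac{D(s)-\Lambda_t(s)D(t)}{1-G(t)}\quad(s>t).
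\end{equation}
We parametrize the sides by $s_-=t(1-x)$ and $s_+=t+(1-t)x$, so that $\Lambda_t(s_\pm)=1-x$.

The idea is as follows. For small smooth $D$, the slopes of $e_t(s_\pm)$ at $x=0$ add up to about $D(t)/\{t(1-t)\}$, since the terms in $D'$ cancel. So there is a nonnegative signal which $J$ does not use. For rough $D$, the randomness of $X_{(a)}$ supplies the smoothness needed to estimate it with a kernel of high order. Put
$$b=\lfloor K^{-15}N^{1/2}\rfloor,\quad B=2K^4b,\quad \sigma=\lfloor K^{-38}N^{1/4}\rfloor,\quad \nu=\lfloor\min(m,n)/5\rfloor .$$
The kernel comes from Richardson extrapolation.

\begin{lemma}\label{weights}
There are $\gamma_1,\dots,\gamma_B$ with $\max|\gamma_i|\le C/b$, $\sum|\gamma_i|\le C$, $\sum i\gamma_i=b$ and $\sum_i i(i+1)\cdots(i+k-1)\gamma_i=0$ for $2\le k\le K^2$.
\end{lemma}

Suppose that $J$ lies in the \emph{band} $\{d-\sigma,\dots,d+\sigma-1\}$. On each side of $X_{(a)}$ draw at random, without replacement, $\nu$ pairs $(X_j',Y_j')$ and $\nu$ further $X$'s. Call the latter $u_1,\dots,u_\nu$, in order of distance from $X_{(a)}$. With $\xi_j(u)=1\{X_j'\le u\}-1\{Y_j'\le u\}$, put
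$$L(u)=\frac1\nu\sum_j\xi_j(u),\qquad Q(u)=\frac1{\nu(\nu-1)}\sum_{j\ne j'}\xi_j(u)\xi_{j'}(u).$$
Their conditional means are $e_t(u)$ and $e_t(u)^2$. Unbiased estimation of a squared discrepancy goes back to Lehmann \cite{lehmann}. Summing also over the two sides, define
\begin{align*}
S_1&=N\sum_{i\le B}\gamma_iL(u_i),& S_2&=K^{17}N^{5/4}\sum_{i\le KB}Q(u_i),\\
S_3&=N^{1/4}\sum_{i\le\nu}Q(u_i),& S_4&=K^{-16}N^{-1/2}\sum_{i\le\nu}L(u_i),
\end{align*}
and $S=K^{-16}N^{-1/4}(S_1+S_2+S_3+S_4)$. Here $S_1$ estimates the signal, $S_2$ offsets the nonlinear effect of roughness, and $S_3,S_4$ respond to differences away from the median. Let
$$\cB_v=\bigl\{|J_i-d-(i-a)n/m|\le K(v+|i-a|^{1/2})\text{ for all }i\bigr\}.$$

The test $\varphi_1$ equals $\varphi_0$ when $J$ is outside the band. Inside the band it rejects with probability $[\frac12+\kappa+S]_0^1$ if $\cB_{N^{1/4}}$ occurs, and with probability one otherwise. The constant $\kappa$ adjusts the size. After averaging over the random draws, $\varphi_1$ is a rank test.

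\subsection{Power properties}

\begin{theorem}\label{rank}
For all large $N$, $\kappa$ can be chosen so that $\varphi_1$ has size $\alpha_N$ and
$$E\varphi_1-E\varphi_0\ge cR\|D\|_1$$
for every ordered alternative. For fixed $f\in\mathcal F$ and $\xi>0$, the gain at $\theta=\xi/c_N$ is eventually at least $cK^{-70}N^{-1/2}$. If $f$ is not double exponential, it is eventually at least $cK^{-54}N^{-1/4}$.
\end{theorem}

Both powers of $N$ are the best possible.

\begin{theorem}\label{upper}
Fix $\xi>0$ and $f\in\mathcal F$ with $\int f(x-\theta)^2/f(x)\,dx=1+O(\theta^2)$ as $\theta\to0$. Let $\varphi$ be a rank test which dominates $\varphi_0$ on the shifts, or any test which dominates it on the ordered alternatives. Then $E\varphi-E\varphi_0\le CN^{-1/4}$ at $\theta=\xi/c_N$. If $f$ is double exponential, every test of level $\alpha_N$ gains at most $CN^{-1/2}$ there.
\end{theorem}

The next lemma controls distant alternatives in Theorem \ref{rank} and in Section 3. Its error is small relative to $R$, which is essential because $R$ can be arbitrarily small.

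\begin{lemma}\label{tent}
Let $N^{1/4}\le v\le4N^{1/2}$ and $R>0$. Put $\delta=\|D\|_\infty$ and $V=K^2+Kv\delta$, and let $\rho(t)\,dt=P(X_{(a)}\in dt,J=d)$. There is an event $\cT$ with $P(\cT^c)\le\nn R$ which has the following property. At each sample point of $\cT\cap\cB_v\cap\{J\le d\}$, the value $t_0=X_{(a)}$ satisfies
\begin{gather}
\delta\le CK(v/N)^{1/3},\quad |t_0-\tfrac12|\le C(\delta+KN^{-1/2}),\quad \rho(t_0)\ge e^{-CV}R,\label{A}\\
|D(s)-\Lambda_{t_0}(s)D(t_0)|\le C\{(V|s-t_0|/N)^{1/2}+(V+Kv)/N\}\quad(0\le s\le1).\label{B}
\end{gather}
Also $\max_i|X_{(i)}-i/m|=o(1)$, uniformly over such points and over $D$.
\end{lemma}

\section{Efficient smoothed median test}

\subsection{Construction}

By Theorem \ref{upper}, a gain in Pitman efficiency requires the values of the observations. We use the kernel $(1-|x|)_+$ with bandwidth $h=K^{-1}N^{-1/2}$. Let $\hat f_X,\hat f_Y,\hat f$ be the density estimators from the two samples and the combined sample, and let $\hat F_X,\hat F_Y$ be the integrals of the first two. Let $Z$ be the $r$th smallest observation. Unmarked norms are supremum norms.

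A \emph{template} $\tau=(g,\psi,\epsilon,\eta)$ consists of a density $g\in\mathcal F$ with median $x_g$, a score $\psi$ with $\psi'\in C_c^\infty$ and variance one under $g$, and numbers $0<\epsilon<\alpha/20$ and $\eta>0$. We require
$$v_1:=\int\psi'g\ >\ v_2:=2g(x_g),$$
and that $\eta$ be small enough, in terms of $g,\psi,\epsilon$, for the proof of Lemma \ref{templ}. The \emph{merit} of $\tau$ is $\pi_\tau=\Phi(v_1-z)-10\epsilon$. Put $T=(T_1,T_2)$, where
$$T_1=c_N\Bigl\{\frac1n\sum\psi(Y_j)-\frac1m\sum\psi(X_i)\Bigr\},\qquad T_2=2c_N\{\hat F_X(Z)-\hat F_Y(Z)\}.$$
Thus $T_2$ is a smoothed median statistic as in \cite{mm}, but with a symmetric kernel. Let $\omega$ be smooth and nondecreasing, zero on $(-\infty,\epsilon]$ and one on $[2\epsilon,\infty)$. Define
\begin{gather*}
\Gamma^+(T)=\omega(T_1-z)\omega(z-T_2),\qquad \Gamma^-(T)=\omega(T_2-z)\omega(z-T_1),\\
\zeta=\bigl[2-N^{1/6}\|\hat f_X-\hat f_Y\|-K^{-1}N^{1/2}\|\hat F_X-\hat F_Y\|\bigr]_0^1,\\
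\Delta_\tau=(1-\epsilon)(\Gamma^+-\beta\zeta\Gamma^-),\qquad \beta=E_*\Gamma^+/E_*(\zeta\Gamma^-).
\end{gather*}
Here $E_*$ averages over all relabellings of the combined sample. Adding $\Delta_\tau$ overrules the median test when $T_1$ and $T_2$ clearly disagree. The median test is left untouched near its own critical value, which preserves its power against rough densities.

Let $l_\tau(x)$ equal $\pi_\tau$ for $x\le\eta$ and $-1$ for $x\ge2\eta$, and be linear in between. For a finite list of templates put
$$U_\tau=\exp\{N^{1/8}l_\tau(\|\hat f-g\|)\}-\exp(-N^{1/8}),\qquad w_\tau=\frac{U_\tau}{1+\sum_{\tau'}U_{\tau'}} .$$
As in Hogg et al.\ \cite{hogg}, the selection depends only on the combined order statistics. The final test is
$$\varphi_2=\frac1K\varphi_1+\Bigl(1-\frac1K\Bigr)\Bigl(\varphi_0+\sum_\tau w_\tau\Delta_\tau\Bigr),$$
where terms with $w_\tau=0$ are omitted.

\subsection{Power properties}

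\begin{lemma}\label{templ}
Fix a finite list of templates. For large $N$, with constants depending on the list, the following hold.

{\rm(a)} $0\le\varphi_0+\Delta_\tau\le1$ whenever $w_\tau>0$, and $E_0(w_\tau\Delta_\tau)=0$.

{\rm(b)} $E(w_\tau\Delta_\tau)\ge-\nn R\|D\|_1$ for every shift of every continuous $F$.

{\rm(c)} At $\theta=1/c_N$, $E\{w_\tau(\varphi_0+\Delta_\tau)\}\ge\pi_\tau Ew_\tau-o(1)$, uniformly over $f\in\mathcal F$ with $I(f)$ bounded.
\end{lemma}

The gain in Theorem \ref{rank} covers the possible loss in (b). This leads to the main result.

\begin{theorem}\label{main}
There are lists of templates, growing with $N$, and an integer $N_0$ such that $\varphi_2$ has the following properties.

{\rm(i)} For $N\ge N_0$, its size is exactly $\alpha_N$ for every continuous $F$.

{\rm(ii)} For $N\ge N_0$, every continuous $F$ and every $\theta>0$, we have $E\varphi_2\ge E\varphi_0$. The inequality is strict unless $E\varphi_0=1$.

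{\rm(iii)} For every $f\in\mathcal F$ and $\xi>0$, its power at $\theta=\xi/c_N$ tends to $\Phi(\xi\sqrt{I(f)}-z)$. This is the largest limit possible even when $f$ is known up to location.
\end{theorem}

\section{Comparison of the tests}

Table 1 gives the Pitman efficiencies relative to the best parametric test. That of $\varphi_0$ is $4f(x_f)^2/I(f)$. The last row is the largest gain in local power available to a dominating rank test, up to powers of $\log N$.

\begin{table}[h]
\caption{Efficiencies and attainable gains}
\begin{center}
\begin{tabular}{c|ccccc}\hline
population&normal&logistic&$t_2$&Cauchy&double exp.\\\hline
efficiency of $\varphi_0$&$2/\pi$&$3/4$&$5/6$&$8/\pi^2$&1\\
efficiency of $\varphi_2$&1&1&1&1&1\\
gain by ranks&$N^{-1/4}$&$N^{-1/4}$&$N^{-1/4}$&$N^{-1/4}$&$N^{-1/2}$\\\hline
\end{tabular}
\end{center}
\end{table}

So, with complete data and large samples, no population compensates for the losses in the first row. The conclusions extend to the randomized median test of size exactly $\alpha$, which is a mixture of two tests of the form $\varphi_0$. When observation must stop at the combined median, Theorem \ref{nogo} supports the defence of the test given in \cite{mm}.

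These are existence results. Our $N_0$ is not explicit and lies far beyond practical sample sizes, so we report no simulation. We have not determined the smallest sample size at which the test is inadmissible or the correct logarithmic factors, and we do not treat the two-sided test.

\section{Appendices}

We write $f_i$ for the density of the $i$th of $m$ uniform order statistics, and $p_q(j)=\Bi(j;n,q)$. Thus $\rho(t)=f_a(t)p_{G(t)}(d)$.

\medskip\noindent{\bf Proof of Lemma \ref{slope}}

As a function of one $Y$, $\varphi$ is a step function with jumps at the $X$'s. Hence, along $G_s(u)=u-sD(u)$, the power has derivative
$$mn\int D(u)\,E_s\{\varphi(AXYB)-\varphi(AYXB)\}\,du,$$
where $A,B$ are the words formed by the other $N-2$ observations below and above $u$. At $s=0$ the expectation is $k_\varphi(u)$. Under the quantile coupling, a $Y$ crosses a given point with probability at most $\|D\|_\infty$. So $(A,B)$ changes with probability at most $mn\|D\|_\infty$, which gives the bound.

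By the same coupling, the power is continuous in $G\in L^1$. The increasing homeomorphisms $G$ with $G(u)<u$ on $(0,1)$ are dense among ordered alternatives, and each arises from a shift. Indeed, let $F$ map $[0,1]$ linearly onto $[G(\frac12),\frac12]$ and extend it by $F(x-1)=G(F(x))$. \hfill$\square$

\medskip\noindent{\bf Proof of Theorem \ref{nogo}}

Apply Lemma \ref{slope} to alternatives which move the mass of a short interval to its right end. This gives $E_0\varphi=\alpha_N$ and
\begin{equation}\label{dom}
\sum_k\mu_kb_k(u)\ge\mu_r^0b_r(u),\qquad b_k(u)=\Bi(k-1;N-2,u),
\end{equation}
where $\mu_r^0$ is the only nonzero coefficient of $\varphi_0$. Put $t_k=\min\{k(N-r),r(N-k)\}/N$. Summation by parts gives
$$\mathrm{Cov}_0(\varphi,M)=\frac{mn}{N(N-1)}\sum_kt_k\mu_k .$$
If $\varphi$ is monotone, then $\mu_k\ge0$. At $u=r/N$, comparison of successive ratios shows that $b_k/b_r\le t_k/t_r$ for all $k$. So (\ref{dom}) gives $\sum t_k\mu_k\ge t_r\mu^0_r$. If $\varphi$ uses only the first $r$ letters, then $\mu_k=0$ for $k>r$. We get the same inequality by integrating (\ref{dom}) against $u$, since $\int ub_k=k/\{N(N-1)\}$.

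In both cases $E_0(\varphi_0-\varphi)(M-a+\frac12)\le0$. The integrand is positive wherever $\varphi\ne\varphi_0$. \hfill$\square$

\medskip\noindent{\bf Proof of Lemma \ref{weights}}

Put $l=K^2$. For an integer $b'\in(b,2b]$ take the nodes $i_k=k^2b'$, $1\le k\le l$, and the Lagrange weights $\lambda_k=\prod_{j\ne k}(i_j+1)/(i_j-i_k)$. Then $\sum\lambda_kP(i_k)=P(-1)$ for polynomials of degree less than $l$, and
$$|\lambda_k|\le\frac{2(l!)^2}{(l-k)!(l+k)!}\prod_j(1+j^{-2})\le C .$$
The weights $b\lambda_k/i_k$ at $i_k$ satisfy the moment conditions and are $O(k^{-2})$. Average them over $b'$. \hfill$\square$

\medskip\noindent{\bf Proof of Lemma \ref{tent}}

For $i<i'$, the density of $(X_{(i)},X_{(i')})$ at $(s,t)$ on the event $\{J_i=j,J_{i'}=j'\}$ is
$$g(s,t)=m!\,n!\prod_{k=1}^3\frac{F(I_k)^{m_k}G(I_k)^{n_k}}{m_k!\,n_k!}.$$
Here $I_1,I_2,I_3$ are the intervals cut by $s$ and $t$, and $m_k,n_k$ count the remaining $X$'s and the $Y$'s in them. Let $g^*$ be the sum of these densities over the indices with $(i,j)=(a,d)$ or $(i',j')=(a,d)$. Then
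$$g^*(s,t)=\frac{m-a}{1-s}\rho(s)+\frac{a-1}t\rho(t),\qquad\iint_{s<t} g^*\le mR.$$
Let $\cT$ be the event that, at the realized counts and positions,
\begin{equation}\label{typ}
g\ge e^{-K^2}(g^*+R)\ \text{ for all }i<i',\qquad f_i(X_{(i)})p_{G(X_{(i)})}(J_i)\ge e^{-K^2}R\ \text{ for all }i .
\end{equation}
Integrating each density over the set where its inequality fails gives $P(\cT^c)\le CN^5e^{-K^2}R$. Now fix a sample point as in the lemma.

\emph{Step 1: $D$ is small near $t_0$.} Put $\ell=\lceil(Nv^2)^{1/3}\rceil$, $k=\lceil Kv\rceil$, $i=a-\ell$ and $i'=a+\ell$. Let $s,t,j,j'$ be the realized values. Put $u=j'-j\asymp\ell$ and $k'=k+2d-j-j'=O(k)$. The following two count vectors occur in $g^*$:
\begin{align*}
&X:(a-1,\ 2\ell-1+k,\ m-a-2\ell-k),&&Y:(d,\ u-k',\ n-d-u+k');\\
&X:(a-2\ell-1+k,\ 2\ell-1-k,\ m-a),&&Y:(d-u-k',\ u+k',\ n-d).
\end{align*}
Their sum minus twice the realized counts is $(k,0,-k)$ for $X$ and $(-k,0,k)$ for $Y$. Let $g_1,g_2$ be their densities. Since $\log\{(x+y)!/x!\}=y\log x+O(y^2/x)$ for integers $|y|\le x/2$,
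$$e^{2K^2}\ge\frac{g_1g_2}{g^2}\ge e^{-C(\ell^2/N+k^2/\ell)}\Bigl\{\frac s{G(s)}\cdot\frac{1-G(t)}{1-t}\Bigr\}^k .$$
Both ratios in the braces are at least one. Therefore
\begin{equation}\label{odds}
\log\{s/G(s)\}\le CKv/\ell\le CK(v/N)^{1/3}.
\end{equation}

Suppose that $s<1/4$. For $x\in[1/4,d/n]$ we have $G(s)\le G(x)\le d/n$, so $R\ge cp_{G(s)}(d)$. By (\ref{odds}), $p_{G(s)}(j)\le(C/s)^{C\ell}p_{G(s)}(d)$, while $f_i(s)\le s^{cN}$. This contradicts (\ref{typ}). Hence $s\ge1/4$, and $q:=G(t_0)\ge1/5$.

\emph{Step 2: the shape of $D$.} Put $V'=K^2+\log_+\{p_q(J)/p_q(d)\}$. As $d-Kv\le J\le d$ and $q\ge1/5$, we have $V'\le CKv$. For $k\ge1$ put
$$x_k=\frac{X_{(a+k)}-t_0}{1-t_0},\qquad y_k=\frac{G(X_{(a+k)})-q}{1-q}.$$
Applied to the pair $(a,a+k)$, (\ref{typ}) gives
$$\Bi(k-1;m-a-1,x_k)\,\Bi(J_{a+k}-J;n-J,y_k)\ge e^{-V'}.$$
By Chernoff's bound, $\Bi(j;n',x)\ge e^{-V'}$ implies $|j-n'x|\le C(\sqrt{jV'}+V')$. Together with $\cB_v$, this puts both $x_k$ and $y_k$ within $C(\sqrt{kV'}+V'+Kv)/N$ of $k/(m-a)$. The left side is treated in the same way. Since $G$ is monotone between successive $X$'s, (\ref{e}) gives (\ref{B}) with $V'$ in place of $V$. We also get $t_0-s\le C\ell/N$. As $D(t_0)\le D(s)+t_0-s$, (\ref{odds}) now yields the bound on $\delta$.

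\emph{Step 3: the location of $t_0$.} Integrating $\rho$ over $|x-\frac12|\le N^{-1/2}$ gives $R\ge\exp(-CN\delta^2-CK)$. On the other hand,
$$f_a(t_0)p_q(J)\le CN\exp\{-cN(t_0-a/m)^2-cN(q-J/n)^2\}.$$
By (\ref{typ}), $t_0$ and $q$ are within $C(\delta+KN^{-1/2})$ of $\frac12$. Hence $V'\le K^2+CKv(\delta+KN^{-1/2})\le CV$, and $\rho(t_0)\ge e^{-V'}R$. The last assertion follows from the bounds on $x_k$. \hfill$\square$

\medskip\noindent{\bf Proof of Theorem \ref{rank}}

Take $v=N^{1/4}$. If $R=0$, both tests have power one. We always have
$$\varphi_1-\varphi_0\ge1\{J=d\}-1\{\cB_v,J\le d\}.$$
So the gain is at least $R/2$ if the event in Lemma \ref{tent} is empty. In Steps 1--4 we therefore assume that some $t_0$ satisfies (\ref{A}) and (\ref{B}). Then $\delta\le CKN^{-1/4}$ and $V\le CK^2$. The index $j$ ranges over the band.

\emph{Step 1: localization.} Put $\rho_j(t,y)=f_a(t)p_{t-y}(j)$ and $\chi=\sqrt N|s-t_0|$. By (\ref{B}),
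$$|D(s)-D(t_0)|\le CKN^{-3/4}(1+\chi),\qquad \delta\le D(t_0)+CKN^{-1/2}.$$
At $(t_0,D(t_0))$ we have $|\partial_y\log\rho_j|\le CKN^{3/4}$, and the second derivatives of $\log\rho_j$ are $O(N)$ nearby. Write $\partial_t\log\rho_d=A\sqrt N$ at that point. Integration over $\chi\le1$ gives $R\ge\rho(t_0)\exp(|A|/2-CK^2)$. By (\ref{A}), $|A|\le CK^2$. The function $\log\rho_j$ lies below its tangent plane by at least $cN(t-t_0)^2$, so
\begin{equation}\label{tail}
\rho_j(s,D(s))\le R\exp\{CK^2(1+\chi)-c\chi^2\}.
\end{equation}

Let $\cW=\{\chi\le K^3\}$ and $\cW'=\{\chi\le2K^3\}$. Let $\cY$ be the smallest closed interval containing $D(\cW')$. Its length is at most $CK^4N^{-3/4}$. On $\cW'\times\cY$ we have $\rho_j/\rho_d=1+o(1)$ and
\begin{equation}\label{der}
\begin{gathered}
|t-y-\tfrac12|\le C(y+K^3N^{-1/2}),\qquad|\partial_t\log\rho_j|\le CK^3\sqrt N,\\
|\partial_y\log\rho_j|\le CN(y+K^3N^{-1/2})\le CKN^{3/4}.
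\end{gathered}
\end{equation}
By (\ref{tail}), $P(J=j,X_{(a)}\notin\cW)\le\nn R$. By (\ref{tail}) and (\ref{der}), $\rho_j(s,y)\le\nn R$ for all $y\in\cY$ when $K^3/2\le\chi\le2K^3$. This bounds all boundary terms below.

\emph{Step 2: the size and the cost of the band.} Let $X_{(a)}=t\in\cW$. Then $|e_t(s)|\le CKN^{-1/2}$ for all $s$, and $|e_t(s)|\le CK^4N^{-3/4}$ for $|s-t|\le N^{-1/2}$. We apply Bernstein's inequality. Outside an event of conditional probability $\nn$, the points $u_i$ with $i\le KB$ lie in the latter range, each $L(u_i)$ obeys the corresponding bound, and each $Q(u_i)$ obeys its square. Then $|S|\le C/K$. Since always $|S|\le N^3$, for $|\kappa|\le1/4$ we obtain
\begin{equation}\label{split}
E\varphi_1-E\varphi_0\ge\int_\cW\rho(t)H(G(t))\,dt+\sum_j\int_\cW\rho_j(t,D(t))\bar S(t)\,dt-\nn R .
\end{equation}
Here a bar denotes the conditional mean, which does not depend on $j$, and
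$$H(q)=\sum_j\bigl(\tfrac12+\kappa-1\{j<d\}\bigr)p_q(j)/p_q(d).$$

Under $H_0$ we have $e_t=0$, so $\bar S=0$ and the bound on $S$ holds for every $t$. Bernstein's inequality for sampling without replacement gives $P_0(\cB_v^c\mid J=j)=\nn$. Also $P_0(J=j)/P_0(J=d)=1+O(\sigma N^{-1/2})$. Hence
$$E_0\varphi_1-\alpha_N=\int_0^1\rho_d(t,0)H(t)\,dt+\nn=P_0(J=d)\{2\sigma\kappa+O(\sigma^2N^{-1/2})\}.$$
By continuity, some $\kappa=O(\sigma N^{-1/2})$ makes this zero. We fix it; the choice does not involve the alternative. For $|q-\frac12|\le1/\sigma$ we then have $|H(q)|\le C\sigma^2(|q-\frac12|+N^{-1/2})$ and $|H'(q)|\le C\sigma^2$.

Put $\cG=\int_\cW\rho D$. We claim that
\begin{equation}\label{cost}
\Bigl|\int_\cW\rho(t)H(G(t))\,dt\Bigr|\le C\sigma^2K^6\cG+\nn R .
\end{equation}
If $\min\cY\ge K^{-3}N^{-1/2}$, this follows from (\ref{der}). Otherwise $|t_0-\frac12|\le CKN^{-1/2}$ and $R\ge cN^{-1/2}$, and the size condition gives $\int_\cW\rho_d(t,0)H(t)\,dt=\nn$. For $0\le y\le D(t)$ we then have $|\partial_y\log\rho_d|\le CK^3\sqrt N$, and hence $\rho_d(t,y)\le C\rho(t)$. So $|\partial_y\{\rho_d(t,y)H(t-y)\}|\le C\sigma^2K^6\rho(t)$. Integration in $y$ proves (\ref{cost}).

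\emph{Step 3: the gain from smoothing.} Put $\mu=\sum\gamma_i\,\mathrm{Beta}(i,\nu+1-i)$ and
$$h_0=\frac b{\nu+1}\asymp K^{-15}N^{-1/2},\qquad w=\frac{2B}\nu\asymp K^{-11}N^{-1/2}.$$
By Lemma \ref{weights}, the first moment of $\mu$ is $h_0$, and its moments of orders $2,\dots,K^2$ vanish. The measure $|\mu|$ has mass at most $C$ and density at most $CK^{15}\sqrt N$. Its mass beyond $w$ is $O(e^{-cB})$. We restrict $\mu$ to $[0,w]$. The resulting errors are multiplied below by at most $e^{CK^3}R$, so they are $\nn R$.

Fix $j$, and put $\rho^+=\rho_j/(1-t+y)$ and $\rho^-=\rho_j/(t-y)$. By (\ref{e}), $N^{-1}\int_\cW\rho_j\bar S_1$ equals, up to $\nn R$,
\begin{equation}\label{lin}
\sum_\pm\int\mu(dx)\int_\cW\rho^\pm(t,D(t))\{xD(t)+D(s_\pm)-D(t)\}\,dt .
\end{equation}
The terms $xD(t)$ contribute $(4+o(1))h_0\cG$.

For the other terms put $\Psi^\pm(t,y)=\int_{y_0}^y\rho^\pm(t,y')\,dy'$, where $y_0=\min\cY$ if $\min\cY\le N^{-1/3}$, and $y_0=\max\cY$ otherwise. For $s\in\cW'$ and $y$ between $y_0$ and $D(s)$,
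\begin{equation}\label{base}
\rho_j(s,y)\le2\rho(s),\qquad0\le y\le2D(s).
\end{equation}
In the first case this follows from (\ref{der}). In the second case $\rho_j$ decreases in $y$ on $\cW'\times\cY$, since $t-y\ge j/n$ would force $\partial_t\log\rho_j\le-cN^{2/3}$.

Across $\cY$, $\log\rho_j$ is within $o(1)$ of a linear function of $y$. It changes by $o(1)$ when $t$ moves by $w$. So, with $s=s_\pm$, Taylor's formula lets us replace $\rho^\pm(t,D(t))\{D(s)-D(t)\}$ by $\Psi^\pm(t,D(s))-\Psi^\pm(t,D(t))$ with error at most
$$CKN^{3/4}\{\rho(t)+\rho(s)\}\{D(s)-D(t)\}^2 .$$
We use the density bound on $|\mu|$, the symmetry in $s$ and $t$, and $\{D(s)-D(t)\}^2\le2e_t(s)^2+Cw^2D(t)^2$. The integrated error is then at most
\begin{equation}\label{quad}
CK^{16}N^{5/4}(\mathcal Q+w^3\delta\cG)+\nn R,\qquad\mathcal Q=\int_\cW\rho(t)\int_{|s-t|\le w}e_t(s)^2\,ds\,dt .
\end{equation}
The coefficient of $\cG$ here is $O(K^{-16}N^{-1/2})=o(h_0)$.

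In $\Psi^\pm(t,D(s_\pm))$, change the variable from $t$ to $s$. Up to boundary terms, what remains is
\begin{equation}\label{rest}
\sum_\pm\int_\cW ds\int\{\Theta_s^\pm(x)-\Theta_s^\pm(0)\}\,\mu(dx),\qquad
\Theta_s^\pm(x)=\frac{\Psi^\pm(t_\pm,D(s))}{1-x},
\end{equation}
where $t_+=(s-x)/(1-x)$ and $t_-=s/(1-x)$. The function $D$ now enters only through its value at $s$. The bound on $\partial_t\log\rho_j$ persists for complex $t$ within $N^{-1/2}$ of $s$. By (\ref{base}), $\Theta^\pm_s$ is therefore analytic and bounded by $C\rho(s)$ on $|x|\le K^{-3}N^{-1/2}$. Its Taylor remainder after degree $K^2$ is $\nn\rho(s)$ on $[0,w]$. By the moment conditions, only the linear term is left.

Since $t\rho^--(1-t)\rho^+=y\rho_j/\{(t-y)(1-t+y)\}$,
$$\sum_\pm(\Theta_s^\pm)'(0)=\int_{y_0}^{D(s)}y\,\partial_t\frac{\rho_j(t,y)}{(t-y)(1-t+y)}\Big|_{t=s}dy=O(K^7N^{-1/4})\rho(s)D(s).$$
So (\ref{rest}) is $o(h_0\cG)+\nn R$.

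Finally, the densities of $u_1,\dots,u_{KB}$ sum to at least $cN$ on $|s-t|\le w$. Thus $\int_\cW\rho_j\bar S_2\ge cK^{17}N^{9/4}\mathcal Q$, which exceeds $N$ times the $\mathcal Q$ term in (\ref{quad}). We conclude that
\begin{equation}\label{gain}
\int_\cW\rho_j(\bar S_1+\bar S_2)\ge cK^{-15}\sqrt N\,\cG-\nn R .
\end{equation}

\emph{Step 4: the total.} By (\ref{e}),
$$\bar S_3\ge cN^{5/4}\|D-D(t)\Lambda_t\|_2^2,\qquad \bar S_4\ge K^{-16}\sqrt N\{c\|D\|_1-CD(t)\}.$$
The negative term is absorbed by (\ref{gain}). Summing over the $2\sigma$ values of $j$ gives a gain $cK^{-69}\sqrt N\cG$ in (\ref{split}), whereas the cost (\ref{cost}) is $CK^{-70}\sqrt N\cG$. Hence
\begin{equation}\label{total}
\begin{split}
E\varphi_1-E\varphi_0\ge{}&cK^{-70}\sqrt NR\|D\|_1\\
&+cK^{-54}N^{5/4}\int_\cW\rho(t)\|D-D(t)\Lambda_t\|_2^2\,dt-\nn R .
\end{split}
\end{equation}

\emph{Step 5: removing the error term.} For every ordered alternative we have shown that the gain is at least $R\|D\|_1-\nn R$. This suffices when $\|D\|_1\ge N^{-40}$.

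Note that $R\asymp N^{-1/2}$ when $\delta\le N^{-1/2}$, and that $k=mn(k_{\varphi_1}-k_{\varphi_0})$ has Lipschitz constant $O(N^3)$. Move the mass of an arbitrary interval of length $N^{-10}$ to its right end, so that $\|D\|_1=N^{-20}/2$. The bound already proved and Lemma \ref{slope} give $k\ge cN^{-1/2}$ on that interval, and hence on $[0,1]$. For $\|D\|_1<N^{-40}$, Lemma \ref{slope} now gives a gain of at least $cN^{-1/2}\|D\|_1$.

\emph{Step 6: local shifts.} Let $f\in\mathcal F$ and $\theta=\xi/c_N$. Then $D/\theta\to f\circ F^{-1}$ uniformly, and $R\asymp N^{-1/2}$. The Hellinger distance between $f$ and its shift is $O(\theta)$, so the Cauchy--Schwarz inequality gives $|D(s)-D(t)|\le C\theta(|s-t|+\theta)^{1/2}$. Thus (\ref{A}) and (\ref{B}) hold with $t_0=\frac12$, and (\ref{total}) applies. Uniformly on $\cW$,
$$\theta^{-1}\|D-D(t)\Lambda_t\|_2\to\|f\circ F^{-1}-f(x_f)\Lambda_{1/2}\|_2 .$$
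The limit vanishes only for the double exponential. \hfill$\square$

\medskip\noindent{\bf Proof of Theorem \ref{upper}}

Put $z_N=\Phi^{-1}(1-\alpha_N)$. The power of $\varphi_0$ is $P\{U'_{(d)}>U_{(a)}-D(U_{(a)})\}$, where $U_{(a)},U'_{(d)}$ are independent uniform order statistics. Their densities are $O(\sqrt N)$, and the binomial Berry--Esseen bound applies to their distribution functions. Therefore, for fixed $s$,
\begin{equation}\label{be}
D(u)=\frac s{2c_N}\{1+O(|u-\tfrac12|+N^{-1/2})\}\quad\text{implies}\quad E\varphi_0=\Phi(s-z_N)+O(N^{-1/2}).
\end{equation}

For $f(x)=e^{-|x|}/2$ this holds with $s=\xi$. Test this alternative against the common distribution $F(\cdot-n\theta/N)$. The log likelihood ratio is a sum of independent $O(N^{-1/2})$ terms. Under the two hypotheses its mean is $\mp\xi^2/2$ and its variance is $\xi^2$, up to $O(N^{-1/2})$. By the Berry--Esseen bound, the Neyman--Pearson power is also $\Phi(\xi-z_N)+O(N^{-1/2})$. This proves the last assertion.

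For the first assertion, Lemma \ref{slope} lets us assume domination on the ordered alternatives. Give $X$ and $Y$ the densities
$$f(x)\Bigl\{1-\frac n{Nc_N}\mathrm{sgn}(x-x_f)\Bigr\},\qquad f(x)\Bigl\{1+\frac m{Nc_N}\mathrm{sgn}(x-x_f)\Bigr\}.$$
Let $\mathcal L$ be the likelihood ratio with respect to the common density $f$. Let $\varphi^*$ be the Neyman--Pearson test of size $\alpha_N$, with threshold $c^*\asymp1$. As above, both $\varphi^*$ and $\varphi_0$ have power $\Phi(1-z_N)+O(N^{-1/2})$. Now $E_0|\mathcal L-c^*||\varphi^*-\varphi|$ is at most the difference between the powers of $\varphi^*$ and $\varphi$, and likewise for $\varphi_0$. Hence
$$E_0|\mathcal L-c^*||\varphi-\varphi_0|\le CN^{-1/2}.$$

Given the $Y$'s, $\log\mathcal L$ is an affine function of a $\mathrm{Bin}(m,\frac12)$ variable, with slope of order $N^{-1/2}$. So $P_0(|\mathcal L-c^*|\le x\mid Y)\le C(x+N^{-1/2})$. The likelihood ratio $\mathcal L'$ of the shift depends only on the $Y$'s, and $E_0\mathcal L'^2\le C$. Therefore
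$$E_0\mathcal L'|\varphi-\varphi_0|\le N^{1/4}E_0|\mathcal L-c^*||\varphi-\varphi_0|+E_0\mathcal L'1\{|\mathcal L-c^*|\le N^{-1/4}\mathcal L'\}\le CN^{-1/4}.\quad\square$$

\medskip\noindent{\bf Proof of Lemma \ref{templ}}

We drop the index $\tau$ and put $\mathbf v=(v_1,v_2)$. We write $\ee$ for a quantity which is $O(\exp(-N^c))$ for some $c>0$. We write $\eta'$ for a bound whose upper limit in $N$ tends to zero with $\eta$; it will not depend on the other templates.

\emph{Step 1: the permutation law.} Fix a combined sample $z_1<\dots<z_N$, and let $I_i$ indicate that $z_i$ is labelled $Y$. Under random labelling, the $I_i$ are independent Bernoulli$(n/N)$ variables conditioned on their sum. So Hoeffding's inequality gives
\begin{equation}\label{hoef}
P_*\Bigl\{\Bigl|\sum a_i(I_i-n/N)\Bigr|> x\Bigl(\sum a_i^2\Bigr)^{1/2}\Bigr\}\le C\sqrt Ne^{-2x^2}.
\end{equation}
If the density estimator is bounded by $C$, every interval of length $h$ contains at most $CNh$ points. The estimators are piecewise linear with $O(N)$ knots. Applying (\ref{hoef}) at the knots and to the empirical distribution functions gives $P_*(\zeta<1)=\nn$.

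Each coordinate of $T$ has the form $c_N^{-1}\sum a_i(I_i-n/N)$ with bounded scores. The scores of $T_2$ equal $\mathrm{sgn}(z_i-Z)$ except at $O(Nh)$ points, so
\begin{equation}\label{close}
T_2=2(M-E_0M)/c_N+O(1/K).
\end{equation}

Now suppose that the density estimator is within $3\eta$ of $g$. Then it is also within $\eta'$ of $g$ in $L^1$, and $|Z-x_g|\le\eta'$. By the permutation central limit theorem for bounded scores \cite{hss}, the law of $T$ is within $\eta'$, in the bounded Lipschitz metric, of that of a centred normal vector $W$. This vector has unit variances and correlation $\varrho=\int\psi(x)\,\mathrm{sgn}(x-x_g)g(x)\,dx\in(-1,1)$. By symmetry, $E\Gamma^+(W)=E\Gamma^-(W)>0$, and so $|\beta-1|\le\eta'$.

By (\ref{close}), $\Gamma^+>0$ implies $\varphi_0=0$, and $\Gamma^->0$ implies $\varphi_0=1$. Moreover $E_*\Delta=0$, and $w$ does not depend on the labels. This proves (a).

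\emph{Step 2: the case $\delta=\|D\|_\infty\ge K^2N^{-1/2}$.} On the event $\mathcal A=\{w\Delta<0\}$ we have $J<d$ and $\zeta>0$. The two empirical distribution functions then differ by at most $2KN^{-1/2}+Ch$. Hence $\mathcal A\subset\cB_v$ for $v=4\sqrt N$. In particular $P(\mathcal A)=0$ if $R=0$.

Let $R>0$, and suppose that $\mathcal A\cap\cT$ contains a sample point. Lemma \ref{tent} gives $\delta=o(1)$ and $\|D-\delta\Lambda_{1/2}\|=o(\delta)$. In the original scale this says that, uniformly in $x$,
$$F(x)-F(x-\theta)=2\delta\,[\min\{F(x),1-F(x)\}+o(1)].$$
This is an Euler scheme with step $2\delta$ for $y'=\min(y,1-y)$. Start it at a median of $F$. By convergence of the scheme and monotonicity, $F$ is uniformly within $o(1)$ of a double exponential distribution function.

By the last assertion of Lemma \ref{tent}, $F$ is also within $o(1)$ of the empirical distribution function of the $X$'s. It is therefore within $\eta'$ of the distribution function of $g$. But $g$ is not double exponential, because $v_2<v_1\le\sqrt{I(g)}$. By convergence of types, its distribution function has positive uniform distance from that family. For small $\eta$ this is a contradiction. Thus $P(\mathcal A)\le\nn R$, and (b) follows since $\|D\|_1\ge1/N$.

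\emph{Step 3: a conditional inequality.} Let $\theta\le K^3N^{-1/2}$, $s=c_N\theta$ and $Y_j^0=Y_j-\theta$. Condition on the combined order statistics $\mathbf z$ of $(X,Y^0)$. The labels are then uniformly distributed. We show that
\begin{equation}\label{cond}
E(w\Delta\mid\mathbf z)\ge-\ee s .
\end{equation}

Let $f_0$ be the density estimator from $\mathbf z$, and put
$$\bar f=E(\hat f\mid\mathbf z)=\frac mNf_0+\frac nNf_0(\cdot-\theta).$$
We may assume that $w>0$ for some labelling, and then $f_0\le C$. By (\ref{hoef}), outside an event $\mathcal N$ of conditional probability $\ee$,
$$\|\hat f_X-f_0\|+\|\hat f_{Y^0}-f_0\|\le N^{-1/5},\qquad\|\hat f-\bar f\|\le N^{-1/5}s .$$
For the second bound, note that at each point there are $O(Nh)$ nonzero coefficients, each at most $\theta/(Nh^2)$. Let $\bar w$ be the weight computed from $\bar f$. The exponential form of the weights gives
\begin{equation}\label{w}
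|w-\bar w|\le CN^{-3/40}s(\bar w+\ee)\ \text{ off }\mathcal N,\qquad|w-\bar w|\le Ns\ \text{ always}.
\end{equation}

If $\|f_0-f_0(\cdot-\theta)\|>3N^{-1/6}$, then $\zeta=0$ off $\mathcal N$ and $s\ge1/N$, so (\ref{cond}) holds. If this fails and $\|f_0-g\|>3\eta$, then $\bar w=0$, and (\ref{w}) gives (\ref{cond}). There remains the case $\|f_0-g\|\le3\eta$, in which Step 1 applies to $\mathbf z$.

Let a superscript $0$ mark the statistics of $(X,Y^0)$. Then $0\le Z-Z^0\le\theta$, and
$$T_2-T_2^0=2c_N\Bigl\{\int_{Z^0}^Z(\hat f_X-\hat f_{Y^0})+\int_{Z-\theta}^Z\hat f_{Y^0}\Bigr\}.$$
This and Taylor's formula for $\psi$ give
\begin{equation}\label{T}
|T-T^0-s\mathbf v|\le\eta's\ \text{ off }\mathcal N,\qquad|T-T^0|\le Cs\ \text{ always}.
\end{equation}

Next we compare $\beta$ with $\beta^0$. The shift changes each score of $T_1$ by $O(\theta)$. It changes at most $CN(h+\theta)$ scores of $T_2$, each by at most $C\min(1,\theta/h)$. So, under a fresh random labelling, $T$ changes by at most $C\theta h^{-1/2}$ in $L^2$. The cutoff $\zeta$ changes by at most $N^2\theta$, and only with probability $\nn$. Hence
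\begin{equation}\label{beta}
|\beta-\beta^0|\le CN^{-1/5}s .
\end{equation}

Put $A^+(s)=E(\Gamma^+\mid\mathbf z)$ and $A^-(s)=E(\zeta\Gamma^-\mid\mathbf z)$, so that $A^+(0)=\beta^0A^-(0)$. We claim that
\begin{equation}\label{AA}
A^+(s)-\beta^0A^-(s)\ge c\min(s,1)\{A^+(s)+A^-(s)\}.
\end{equation}

First let $s$ be large, and fix $v_2<u_2<u_1<v_1$. For $|x|\le K^4$,
$$E(e^{xT_1^0}\mid\mathbf z)\le Ce^{(1+\eta')x^2/2}.$$
Indeed, this holds for independent Bernoulli labels. Conditioning on their sum costs a bounded factor, since the sum equals $n$ with probability $O(N^{-1/2})$ under the tilted law too. Together with (\ref{T}), this gives the first bound below. The second follows from (\ref{close}), (\ref{T}) and Stirling's formula for the hypergeometric law:
$$P(T_1\le z+1\mid\mathbf z)\le e^{-u_1^2s^2/2},\qquad P(T_2\le z-1\mid\mathbf z)\ge e^{-u_2^2s^2/2}.$$
They hold for $s_1\le s\le K^3$, where $s_1$ does not depend on $\eta$ once $\eta$ is small. Now $A^-$ is at most the first probability, and $A^+$ is at least the second minus the first. Enlarging $s_1$ gives $A^+\ge4A^-$, and hence (\ref{AA}).

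Now let $s\le s_1$. Put $U=W+s\mathbf v$ and $\gamma(s)=E(\Gamma^+-\Gamma^-)(U)$. Exchanging the two coordinates gives
$$\gamma(s)=E\,\Gamma^+(U)\Bigl[1-\exp\Bigl\{-\frac{s(v_1-v_2)(U_1-U_2)}{1-\varrho}\Bigr\}\Bigr]\ge cs,$$
because $U_1-U_2\ge2\epsilon$ when $\Gamma^+(U)>0$. Apply Step 1 to the integrand in
$$\Gamma^\pm(T^0+s\mathbf v)-\Gamma^\pm(T^0)=\int_0^s\mathbf v\cdot\nabla\Gamma^\pm(T^0+x\mathbf v)\,dx .$$
Using also (\ref{T}) and $\zeta\le\zeta^0+N^2\theta1\{\zeta^0<1\}$, we get $A^+(s)-\beta^0A^-(s)\ge\gamma(s)-\eta's$. For small $\eta$ this proves (\ref{AA}).

By (\ref{w}) and (\ref{beta}),
$$\frac{E(w\Delta\mid\mathbf z)}{1-\epsilon}\ge\bar w\{A^+-\beta^0A^--CN^{-3/40}s(A^++A^-)\}-\ee s .$$
Since $s\le K^3$, (\ref{AA}) gives (\ref{cond}).

\emph{Step 4: the case $\delta<K^2N^{-1/2}$.} Here $R\ge e^{-CK^4}$, so it suffices to show that $E(w\Delta)\ge-\ee\|D\|_1$. Choose $A\ge1$ so that $w>0$ forces half of the observations into $[-A,A]$. Let $q$ be the largest $F$-mass of an interval of length $2A$. Subdividing such an interval gives
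$$\delta\ge cq\min(\theta,1),\qquad\|D\|_1=P(0<X_1-X_2<\theta)\ge cq^2\min(\theta,1).$$
If $\theta\le K^3N^{-1/2}$, the probability that $w>0$ for some labelling of $\mathbf z$ is at most $\min\{1,2^N(2q)^{N/2}\}\le Cq^2$. So (\ref{cond}) gives the required bound. If $\theta>K^3N^{-1/2}$, then $q\le C/K$, and $P(w>0)\le2^Nq^{N/2}\le\ee\|D\|_1$. This proves (b).

\emph{Step 5: proof of} (c). Densities with bounded information are uniformly bounded and uniformly H\"older of order $\frac12$. By Bernstein's inequality, applied at a grid of quantiles, $\|f_0-f\|\le N^{-1/5}$ with probability tending to one uniformly. On this event $\|f_0-f_0(\cdot-\theta)\|\le3N^{-1/6}$. By (\ref{w}) we may replace $w$ by $\bar w$, which vanishes unless $\|f_0-g\|\le3\eta$. In that case $\varphi_0+\Delta\ge1-\epsilon$ whenever $T_1\ge z+2\epsilon$ and $|T_2-z|\ge2\epsilon$. By Step 1 and (\ref{T}) with $s=1$, the conditional mean of $\varphi_0+\Delta$ is at least $\Phi(v_1-z)-10\epsilon$ for small $\eta$. \hfill$\square$

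\medskip\noindent{\bf Proof of Theorem \ref{main}}

Suppose that $f\in\mathcal F$ is not double exponential. The Cauchy--Schwarz inequality is then strict in
$$2f(x_f)=-\int\mathrm{sgn}(x-x_f)f'(x)\,dx<\sqrt{I(f)}.$$
Approximating $-f'/f$ in $L^2(f)$, we obtain templates centred at $f$ whose merits approach $\Phi(\sqrt{I(f)}-z)$.

The class $\mathcal F\subset C_0(\mathbb R)$ is separable. So for each rational $q>0$, countably many of the balls $\{\|\cdot-g\|<\eta\}$ of templates with merit above $q$ cover the union of all such balls. Enumerate the templates so chosen, over all $q$. At sample size $N$ use the first $k_N$ of them. Here $k_N\le N$ tends to infinity so slowly that, for large $N$:
\begin{itemize}
\item Lemma \ref{templ}(a) holds;
\item the errors in (b) sum to at most $N^{-1}R\|D\|_1$;
\item the errors in (c) sum to at most $1/k_N$ whenever $I(f)\le k_N$.
\end{itemize}
Then $\varphi_2$ is a test of size $\alpha_N$. By Theorem \ref{rank}, for every shift,
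$$E\varphi_2-E\varphi_0\ge(cK^{-1}-N^{-1})R\|D\|_1 .$$
This proves (i) and (ii).

For the double exponential, (iii) follows from (ii), (\ref{be}) and Theorem \ref{upper}. For any other $f$, take a positive rational $q<\Phi(\sqrt{I(f)}-z)$. Then $f$ lies in the ball of a listed template with merit above $q$. At $\theta=1/c_N$ we have $\|\hat f-f\|\to0$ in probability, so the total weight of the templates with merit above $q$ tends to one. Lemma \ref{templ}(c) gives $\liminf E\varphi_2\ge q$. Hence $\liminf E\varphi_2\ge\Phi(\sqrt{I(f)}-z)$.

The model in which the two samples have separate locations is locally asymptotically normal. Every subsequential limit of the local power functions is therefore the power function of a test in the limiting Gaussian shift experiment \cite[Theorem 15.1]{vdv}. That test has size $\alpha$ on the line of equal locations. At the point $\xi=1$ it attains the Neyman--Pearson bound against the projection of that point on the line. By the uniqueness part of the Neyman--Pearson lemma, it is the optimal one-sided test. Its power at every $\xi$ is $\Phi(\xi\sqrt{I(f)}-z)$, which proves (iii). \hfill$\square$

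\end{document}
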